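Claude

*Autonomous unpublished manuscript*

RESEARCH ARTICLE

# Nearly tight bounds on the number of simulations needed to learn outbreak monitoring rates

## Abstract

A hospital can decide how often to swab each person and location by optimizing over simulated outbreaks. We ask how many simulations this takes. Suppose that swabs have equal cost, the daily budget is an integer $B$, and an outbreak infects at most $s$ agents for at most $\tau$ days each. For small $\varepsilon$, the worst-case number of simulations needed to come within $\varepsilon$ of the best detection probability is

$$\frac{B}{\varepsilon^{2}}+B\tau\min\left\{\frac1{\varepsilon^{2}},\ \frac{\sqrt s}{\varepsilon^{3/2}}\right\},$$

up to a factor $O(\log^4(s\tau/\varepsilon))$, whatever the size of the hospital. We also determine, to the same precision, how this number falls when the benchmark has a slightly smaller budget. If the difference is a fixed small percentage and $\tau\ge2$, the number becomes $\Theta(B\tau\log(s/\varepsilon)/\varepsilon)$ as $\varepsilon\to0$. The lower bounds hold for every procedure. The upper bounds are attained by exact optimization on the simulations, so they concern data requirements and not running time.

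## Author summary

A monitoring plan fitted to a few simulated outbreaks may miss the next real one. We work out, up to logarithmic factors, how many simulations are needed to prevent this in the worst case. Long infections make a good plan harder to learn, small outbreaks make it easier, and a few extra daily swabs can replace many simulations.

## Introduction

Records of how healthcare acquired infections pass through a hospital are scarce, and detailed simulations are expensive. Adhikari et al. [1] use simulations of *C. difficile* to give each person and location a daily swabbing rate. In their experiments, rates detect unseen outbreaks more often than the fixed sensor sets of CELF [2]. For larger budgets, they also observe that performance levels off after about 20 training simulations. Their guarantees apply only to the training simulations. This leaves open how many simulations make the rates reliable, and whether rates need more of them than sensor sets do.

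Optimizing over sampled outbreaks is common in sensor selection [2, 3]. The standard analysis estimates the value of every candidate to within $\varepsilon$ [4]. With $n$ agents, it gives $O(B\log n/\varepsilon^2)$ simulations for sensor sets and $O(qB\log n/\varepsilon^2)$ for rates that are multiples of $1/q$. Sadeh et al. [5] bound the number of simulations for influence maximization, and Zhang [6] has recently improved the running time for that problem. Mahmoody et al. [7] learn probing distributions in a different model, whose objective is convex. The sample bounds in [4, 5, 7] all scale as $\varepsilon^{-2}$.

In statistical learning, better dependence on $\varepsilon$ is known for convex classes with curved losses [8, 9]. It is also known for nonconvex classes when the distribution is favorable [10], or when the optimal risk is inflated by a constant factor [11]. None of these conditions applies here. The objective of [1] is nonconvex, the outbreak distribution is arbitrary, and the error is additive.

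We give upper and lower bounds for unit swab costs that match up to logarithmic factors in all parameters. They reveal two effects. First, the extra cost of long infections scales as $\varepsilon^{-3/2}$ when outbreaks are small. Second, a small fraction $\eta$ of spare budget replaces $\varepsilon^{-2}$ by $1/(\varepsilon(\eta+\varepsilon))$. We are not aware of earlier results showing either effect for this problem.

## Materials and methods

### Data

Let $V$ be a finite set of agents, meaning people and locations. A *cascade* is a vector $z\in\{0,\dots,\tau\}^V$ with at most $s$ nonzero entries, where $z_v$ is the number of days on which $v$ is infected. The simulator produces $m$ independent cascades from an unknown distribution, and future outbreaks follow the same distribution. We assume nothing else about the disease.

### Rate selection from simulations

A rate vector $r\in[0,1]^V$ swabs agent $v$ independently each day with probability $r_v$. Its cost is $|r|=\sum_v r_v$, and it is *feasible* if $|r|\le B$. As in [1], it misses cascade $z$ with probability

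$$\ell_r(z)=\prod_{v}(1-r_v)^{z_v},\qquad 0^0=1 .$$

Let $Q(r)=\mathbb E\,\ell_r$, and let $\hat Q(r)$ be the average of $\ell_r$ over the simulations. Write $Q^*(b)=\min_{|r|\le b}Q(r)$. The first problem of [1], with unit costs, is the following.

**Problem 1.** *Find a feasible vector $\hat r$ that minimizes $\hat Q$.*

Call a feasible vector $r$ *good* if

$$Q(r)\le Q^*((1-\eta)B)+\varepsilon .$$

The case $\eta=0$ is ordinary near-optimality. A positive $\eta$ gives the hospital spare budget relative to the benchmark.

**Problem 2.** *Find the least $m$ such that, for every $V$, some possibly randomized procedure returns a good vector with probability at least $2/3$ under every cascade distribution.*

We denote this number by $m^*$. Throughout, $B,\tau,s$ are positive integers, $0<\varepsilon\le c_0$ and $0\le\eta\le c_0$, where $c_0$ is a sufficiently small absolute constant. The letters $c,C$ denote positive absolute constants that may change between occurrences. We set

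$$K=B\tau,\qquad \theta=\eta+\varepsilon,\qquad \omega=\theta+\sqrt{\varepsilon/s},\qquad L=\ln(s\tau/\varepsilon).$$

### Our methods

We analyze Problem 1 in two ways and then give lower bounds. All lemmas are proved in S1 Text.

**Using spare budget.** Let $D(r,r')=\mathbb E[\ell_r(1-\ell_{r'})]$, with sample average $\hat D$. This is the probability that $r$ misses an outbreak which an independent run of $r'$ detects. We have

$$Q(r)-Q(r')=D(r,r')-D(r',r),\tag{1}$$

and likewise on the sample.

**Lemma 1.** *For $t\in[0,1]$, let $r''_v=1-(1-r_v)(1-tr'_v)$. Then $|r''|\le|r|+t|r'|$ and $\ell_{r''}\le\ell_r-t\,\ell_r(1-\ell_{r'})$.*

Take $r=0$, $t=(1-\theta)/(1-\eta)$, and $r'$ optimal for budget $(1-\eta)B$. This gives

$$Q^*((1-\theta)B)\le Q^*((1-\eta)B)+2\varepsilon .\tag{2}$$

So we may always work with spare budget $\theta$.

To estimate $D$, we write $\ell_r$ as an average of sparse deterministic rules, a device familiar from the study of voting classifiers [12]. We then apply the relative deviation inequalities of Vapnik and Chervonenkis, in the form proved in [13].

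**Lemma 2.** *Let $\varepsilon^2\le\beta\le1$ and $m\ge CK\ln(s/\varepsilon)/\beta$. With probability at least $9/10$, all feasible $r,r'$ and all $t\in(0,1]$ satisfy*

$$(1-t)D(r,r')\le\hat D(r,r')+\beta/t,\qquad (1-t)\hat D(r,r')\le D(r,r')+\beta/t .$$

The sample optimum must do at least as well as the benchmark combined with a scaled copy of that optimum. This forces a multiplicative gap between the two terms of (1), and Lemma 2 transfers such a gap to future outbreaks.

**Lemma 3.** *If $m\ge CK\ln(s/\varepsilon)/(\varepsilon\theta)$, then with probability at least $9/10$ every solution of Problem 1 is good.*

**Using small outbreaks.** Although $Q$ is nonconvex, its failure of convexity shrinks on small boxes. Let

$$U=\{v:\Pr(z_v>0)\ge\varepsilon/K\},$$

so that $|U|\le sK/\varepsilon$. Let $R$ be the set of feasible vectors supported on $U$. Let $r^\circ$ minimize $Q$ on $R$, and let $r^\flat$ minimize $Q$ among vectors in $R$ of cost at most $(1-\theta)B$. Define

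$$X(r)=Q(r)-Q(r^\circ),\qquad G=X(r^\flat).$$

Thus $G$ is the value of the spare budget.

For $r\in R$, put $h_v=-\ln(1-r_v)\in[0,\infty]$. For an integer $j\ge0$, the *level-$j$ signature* of $r$ is the list $k_v=\lfloor2^jh_v\rfloor$. Its *level-$j$ cell* consists of the vectors $r'\in R$ with $k_v\le2^jh'_v\le k_v+1$ for all $v$. When $k_v=\infty$, this means $r'_v=1$. The cells of $r$ are compact, convex and nested.

**Lemma 4.** *If $r'$ minimizes $Q$ on a level-$j$ cell and $r''$ lies in that cell, then*

$$\mathbb E(\ell_{r'}-\ell_{r''})^2\le C\left(X(r'')+\varepsilon+2^{-j}LG/\theta\right).$$

We use this in a chaining argument [14] whose links join the optima of successive cells. Optimizing within cells also appears in [15], at a single scale and on the sample. Here the last term of Lemma 4 halves at each level, while our bound on the logarithm of the number of cells doubles. The two effects cancel.

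The chain ends on a grid, which we reach by the dependent rounding of [16, 17].

**Lemma 5.** *Let $q$ be a positive integer and $r\in R$. There is a random $\tilde r\in R$, whose entries are multiples of $1/q$, such that $|\mathbb E_{\tilde r}\,\ell_{\tilde r}(z)-\ell_r(z)|\le s\tau^2/(4q^2)$ for every cascade $z$.*

**Lemma 6.** *If*

$$m\ge C\left(\frac{BL^4}{\varepsilon\theta}+\frac{K\sqrt s\,L}{\varepsilon^{3/2}}\right),$$

*then with probability at least $4/5$ every solution of Problem 1 is good.*

**Lower bounds.** We hide one slightly more vulnerable agent in each of many blocks, and show that good rates must identify a constant fraction of these agents. The testing step is a standard second-moment argument (see [18]).

**Lemma 7.** *(a) If $\tau\ge2$, then $m^*\ge cK\ln(2s\omega^2/\varepsilon)/(\varepsilon\omega)$. (b) For every $\tau$, $m^*\ge cB/(\varepsilon\theta)$.*

## Results

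### Number of simulations

**Theorem 1.** *Assume unit costs, positive integers $B,\tau,s$, $0<\varepsilon\le c_0$ and $0\le\eta\le c_0$. Let*

$$M=\frac B\varepsilon\left(\frac1{\eta+\varepsilon}+\frac{\tau}{\eta+\varepsilon+\sqrt{\varepsilon/s}}\right).$$

*Then $cM\le m^*\le CM\ln^4(s\tau/\varepsilon)$. Every exact solution of Problem 1 attains the upper bound.*

*Proof.* Since $s\omega^2/\varepsilon\ge1$, Lemma 7 bounds $m^*$ from below by a constant times each term of $M$ when $\tau\ge2$. When $\tau=1$, the second term is at most the first.

For the upper bound, suppose first that $\theta\ge\sqrt{\varepsilon/s}$. Then $\omega\le2\theta$ and Lemma 3 suffices. Otherwise $\omega\le2\sqrt{\varepsilon/s}$ and Lemma 6 suffices. ∎

Problem 1 does not involve $\varepsilon$ or $\eta$, so one procedure covers all the regimes in Table 1 without tuning.

**Table 1. Order of $m^*$, up to the logarithmic factor in Theorem 1.**

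| Regime | Simulations |
|---|---|
| $\eta=0$ and $\varepsilon\ge1/s$ | $B\tau/\varepsilon^2$ |
| $\eta=0$ and $1/(s\tau^2)\le\varepsilon\le1/s$ | $B\tau\sqrt s/\varepsilon^{3/2}$ |
| $\eta=0$ and $\varepsilon\le1/(s\tau^2)$ | $B/\varepsilon^2$ |
| $\eta\ge\varepsilon+\sqrt{\varepsilon/s}$ | $B\tau/(\eta\varepsilon)$ |

### Large outbreaks and spare budget

Over a wide range of parameters, the logarithm can be determined as well.

**Theorem 2.** *Under the assumptions of Theorem 1, suppose also that $\tau\ge2$ and $\eta+\varepsilon\ge(\varepsilon/s)^{1/3}$. Then, with absolute constants,*

$$m^*=\Theta\!\left(\frac{B\tau\ln(s/\varepsilon)}{\varepsilon(\eta+\varepsilon)}\right).$$

*Proof.* The hypothesis gives $\omega\le2\theta$ and $s\omega^2/\varepsilon\ge(s/\varepsilon)^{1/3}$. Hence Lemmas 3 and 7(a) match. ∎

The condition on $\eta+\varepsilon$ holds whenever $s\ge\varepsilon^{-2}$. It also holds for every $s$ once $\varepsilon\le\eta^3$.

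### Rates versus sensor sets

Choosing a sensor set corresponds to the case $\tau=1$. Rates in $\{0,1\}$ ignore durations, and for $\tau=1$ pipage rounding [16] shows that $Q$ and $\hat Q$ have minimizers of this form at budget $B$.

At $\eta=0$, Theorem 1 therefore shows that learning the best rates takes

$$1+\tau\min\{1,\sqrt{s\varepsilon}\}$$

times as many simulations as learning the best sensor set, up to logarithmic factors. This ratio is of order $\tau$ for $\varepsilon\ge1/s$ and of order one for $\varepsilon\le1/(s\tau^2)$.

## Discussion

The plateau at 20 simulations in [1] must reflect structure in that hospital model, since small outbreaks alone cannot explain it. For example, take $B=50$ and $\tau=10$. Let each outbreak infect, for ten days, one uniformly chosen member of a hidden random set of 500 agents. Rate $0.1$ on that set detects about 65% of outbreaks. With 20 simulations, the expected detection probability of any procedure is at most $20/500+o(1)$ as the population grows.

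Our results have several limitations. The lower bounds are worst-case statements over cascade distributions, and their constants are too poor to size an actual study. Outside the range of Theorem 2, a polylogarithmic gap remains. We do not treat unequal costs or detection time.

Problem 1 is also NP-hard [1], and Lemmas 3 and 6 concern its exact solutions. For approximate solvers such as HaiDetect [1], we obtain a weaker statement. Lemma 2 with $r=0$, $t=\varepsilon$ and $\beta=\varepsilon^2$ gives $|Q-\hat Q|\le2\varepsilon$ on all feasible vectors. So $O(B\tau\ln(s/\varepsilon)/\varepsilon^2)$ simulations carry any approximation guarantee over to future outbreaks, with additive loss $O(\varepsilon)$.

## Conclusion

With unit costs, the worst-case number of simulations needed to learn monitoring rates is determined, up to logarithmic factors, by the budget, infection duration, outbreak size, accuracy and spare budget. The size of the hospital does not enter. A fixed percentage of extra swabs reduces the dependence on $1/\varepsilon$ from quadratic to nearly linear.

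## Supporting information

### S1 Text. Appendix: Proofs of the lemmas

We use the following counting bound. An $n$-element set has at most

$$\binom{n+k}{k}\le\big(e(1+n/k)\big)^k\tag{3}$$

subsets of size at most $k$.

For Lemmas 3 and 6, it suffices to prove $Q(\hat r)\le Q^*((1-\theta)B)+O(\varepsilon)$. We then apply (2) and divide $\varepsilon$ by a constant, which changes the sample bounds only by constant factors.

#### Proof of Lemma 1

The cost bound follows from $r''_v\le r_v+tr'_v$. Also $\ell_{r''}=\ell_r\ell_{tr'}$. The function $t\mapsto\ell_{tr'}(z)$ is a product of nonnegative, nonincreasing affine functions on $[0,1]$, so it is convex. Hence $\ell_{tr'}\le1-t+t\ell_{r'}$. ∎

#### Proof of Lemma 2

We use the following result [13, Section 3]. Suppose that a class of events induces at most $\Pi$ subsets on any $2m$ points, and let $\alpha\ge(\ln\Pi+\ln(4/\delta))/m$. Write $P$ and $\hat P$ for true and sample probabilities. Then each of the inequalities

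$$P(F)-\hat P(F)\le2\sqrt{\alpha P(F)},\qquad \hat P(F)-P(F)\le2\sqrt{\alpha\hat P(F)}$$

holds simultaneously for all events $F$ in the class with probability at least $1-\delta$.

A *plan* $A$ is a set of pairs $(v,d)$ with $1\le d\le\tau$. It detects $z$ if $z_v\ge d$ for some $(v,d)\in A$. For $k\ge1$, consider the class of events

$$F=\{A\text{ misses and }A'\text{ detects}\},\qquad |A|+|A'|\le k .$$

Fix $2m$ cascades. The pairs belonging to one agent induce at most as many nonempty subsets as there are cascades infecting that agent. All pairs together therefore induce at most $2ms$ nonempty subsets. By (3), $\Pi\le(e(1+2ms/k))^{2k}$. With $\delta=2^{-k}/20$, we may take

$$\alpha(k)=\frac{8k}{m}\left(1+\ln\left(1+\frac{2ms}{k}\right)\right).$$

Take a union bound over $k$ and use $2\sqrt{\alpha P}\le tP+\alpha/t$. With probability at least $9/10$, every pair of plans satisfies

$$(1-t)P(F)\le\hat P(F)+\alpha(|A|+|A'|)/t,\tag{4}$$

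and also the inequality with $P$ and $\hat P$ exchanged. Two empty plans satisfy both with $\alpha(0)=0$.

Given a feasible $r$, draw independent geometric variables $T_v\in\{1,2,\dots,\infty\}$ with success probabilities $r_v$. Let $A=\{(v,T_v):T_v\le\tau\}$. This plan misses $z$ with probability $\ell_r(z)$, and $\mathbb E|A|\le\tau|r|\le K$. Draw $A'$ independently from $r'$.

Averaging (4) over the plans turns $P,\hat P$ into $D,\hat D$. Since $\alpha$ is increasing and concave, its average is at most

$$\alpha(2K)=\frac{16K}{m}\left(1+\ln\left(1+\frac{ms}{K}\right)\right).$$

This decreases with $m$. At $m=CK\ln(s/\varepsilon)/\beta$, the logarithm is at most $\ln(2C)+3\ln(s/\varepsilon)$, because $\beta\ge\varepsilon^2$. So $\alpha(2K)\le\beta$ for large $C$. ∎

#### Proof of Lemma 3

Let $r^*$ attain $Q^*((1-\theta)B)$. Lemma 1, applied to $r^*$ and $\hat r$ with weight $\theta$, produces a feasible vector. Optimality of $\hat r$ gives $\hat Q(\hat r)\le\hat Q(r^*)-\theta\hat D(r^*,\hat r)$. By (1),

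$$\hat D(\hat r,r^*)\le(1-\theta)\hat D(r^*,\hat r).$$

Apply Lemma 2 with $\beta=\varepsilon\theta$ and $t=\theta/2$. Since $1-\theta\le(1-t)^2$,

$$(1-t)D(\hat r,r^*)\le(1-t)^2\hat D(r^*,\hat r)+\beta/t\le(1-t)D(r^*,\hat r)+2\beta/t .$$

Divide by $1-t\ge1/2$ and use (1) to obtain $Q(\hat r)-Q(r^*)\le8\varepsilon$. ∎

#### Proof of Lemma 4

For $r\in R$, Lemma 1 gives $Q(r^\circ)\le Q(r^\flat)-\theta D(r^\flat,r)$. Hence $D(r^\flat,r)\le G/\theta$. By (1),

$$d(r):=D(r,r^\flat)+D(r^\flat,r)\le2G/\theta+X(r).$$

We have $|a-b|\le a(1-b)+b(1-a)$ for $a,b\in[0,1]$. So all $r',r''\in R$ satisfy

$$\mathbb E(\ell_{r'}-\ell_{r''})^2\le d(r')+d(r'')\le4G/\theta+X(r')+X(r'').\tag{5}$$

Now take $r',r''$ as in the lemma, so that $X(r')\le X(r'')$. Put $w=2^{-j}$. If $wL\ge1$, the claim follows from (5). Assume that $wL<1$, and hence $w\le1/2$.

The midpoint $\bar r=(r'+r'')/2$ lies in the cell. For a coordinate with finite $h'_v,h''_v$, put $\bar h=(h'_v+h''_v)/2$ and $\Delta=|h'_v-h''_v|$. Then $\Delta\le\min\{w,2\bar h\}$, so

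$$1-\bar r_v=e^{-\bar h}\cosh(\Delta/2)\le e^{-\bar h+\Delta^2/8}\le e^{-(1-w)\bar h}.$$

In any other coordinate, all three rates equal one. With $g=\sqrt{\ell_{r'}\ell_{r''}}$, we conclude that $\ell_{\bar r}\le g^{1-w}$.

For $g>0$ we have $g^{1-w}-g\le wg^{1-w}\ln(1/g)$. There are two cases.

- If $g\ge\varepsilon^3$, then $g^{-w}\le e^3$ and $\ln(1/g)\le(1-g)(1+\ln(1/g))\le4L(1-g)$.
- If $g<\varepsilon^3$, then $g^{1-w}\ln(1/g)\le g^{1/2}\ln(1/g)\le3g^{1/3}\le3\varepsilon$.

Thus, for every cascade, including those with $g=0$,

$$\ell_{\bar r}\le g+C\big(wL\,g(1-g)+\varepsilon\big).\tag{6}$$

The value $g$ lies between $\ell_{r'}$ and $\ell_{r''}$. Therefore

$$\mathbb E\,g(1-g)\le\mathbb E\big[g(1-\ell_{r^\flat})+\ell_{r^\flat}(1-g)\big]\le d(r')+d(r'')\le4G/\theta+2X(r'').$$

Take expectations in (6). Use $Q(r')\le Q(\bar r)$, the bound $wL<1$, and the identity $2g=\ell_{r'}+\ell_{r''}-(\sqrt{\ell_{r'}}-\sqrt{\ell_{r''}})^2$. This yields

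$$\mathbb E\big(\sqrt{\ell_{r'}}-\sqrt{\ell_{r''}}\big)^2\le Q(r'')-Q(r')+C\big(wLG/\theta+X(r'')+\varepsilon\big).$$

Finally, $Q(r'')-Q(r')\le X(r'')$, and $(a-b)^2\le4(\sqrt a-\sqrt b)^2$ on $[0,1]$. ∎

#### Proof of Lemma 5

While two coordinates $u,v$ are off the grid, add $\xi$ to one and subtract it from the other. Here $\xi$ is the nearest positive or the nearest negative displacement that puts one of them on the grid. The two probabilities are chosen so that $\xi$ has mean zero.

If one coordinate remains off the grid, round it to an adjacent grid value, preserving its mean. The result is feasible because $B$ is a multiple of $1/q$.

Fix $z$. Along a two-coordinate move, the second derivative of $\ell$ has absolute value at most $(z_u+z_v)^2\le2(z_u^2+z_v^2)$. By Taylor's theorem, the move changes the expectation of $\ell$ by at most $(z_u^2+z_v^2)\mathbb E\xi^2$. The last move obeys the same bound with one term.

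Each coordinate is a martingale confined to an interval of length $1/q$. Its expected squared increments therefore sum to at most $1/(4q^2)$. The total change is at most $\sum_vz_v^2/(4q^2)\le s\tau^2/(4q^2)$. ∎

#### Proof of Lemma 6

Let $q=2^J$ be the least power of two that is at least $\tau\sqrt{s/\varepsilon}$. Then $J\le CL$. A *grid point* is a vector in $R$ whose entries are multiples of $1/q$. Write $\nu=Q-\hat Q$.

**Counting.** For $0\le j\le J$, the level-$j$ signature of a grid point is determined by its entries with $h_v\ge2^{-j}$. These entries have $r_v\ge2^{-j-1}$, so there are at most $2^{j+1}B$ of them. Each is one of at most $|U|q$ pairs of an agent and a value.

Since $|U|q/B\le s\tau q/\varepsilon$, inequality (3) bounds the number of such signatures by $e^{H_j}$, where $H_j=C2^jBL$. A grid point has at most $qB$ nonzero entries. The same count therefore bounds the number of grid points by $e^{H_{J+1}}$.

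**Chaining.** Fix a minimizer of $Q$ in each cell. These choices do not depend on the sample. For a grid point $r$ and $0\le j\le J$, let $\pi_j$ be the chosen minimizer in its level-$j$ cell. Put $\pi_{-1}=r^\circ$ and $\pi_{J+1}=r$.

A signature determines all coarser signatures. So, for $0\le j\le J+1$, the pair $(\pi_{j-1},\pi_j)$ takes at most $e^{H_j}$ values as $r$ varies. Also $X(\pi_j)\le X(r)$. Lemma 4, or (5) when $j=0$, gives

$$\sigma_j^2:=\mathbb E(\ell_{\pi_j}-\ell_{\pi_{j-1}})^2\le C\big(X(r)+\varepsilon+2^{-j}LG/\theta\big).$$

Apply Bernstein's inequality to each pair, with failure probability $2e^{-2H_j}$. Except with probability $\sum_j2e^{-H_j}\le1/10$, all pairs satisfy

$$|\nu(\pi_j)-\nu(\pi_{j-1})|\le C\big(\sigma_j\sqrt{H_j/m}+H_j/m\big).$$

Summing over $j$ gives, for every grid point,

$$\nu(r)-\nu(r^\circ)\le C\left(\sqrt{\frac{(X(r)+\varepsilon)qBL}{m}}+(J+2)\sqrt{\frac{GBL^2}{\theta m}}+\frac{qBL}{m}\right).$$

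By the assumption on $m$, the right side is at most

$$\sqrt{(X(r)+\varepsilon)\varepsilon}+\sqrt{G\varepsilon}+\varepsilon\le\tfrac12(X(r)+G)+3\varepsilon .$$

The rounding in Lemma 5 changes each of $Q$ and $\hat Q$ by at most $\varepsilon/4$ in expectation. Averaging over it gives

$$\nu(r)-\nu(r^\circ)\le\tfrac12(X(r)+G)+4\varepsilon\qquad\text{for all }r\in R.\tag{7}$$

**Rarely infected agents.** Split a feasible vector as $r=r^++r^-$, supported on $U$ and on its complement respectively. Then

$$0\le\ell_{r^+}-\ell_r\le1-\ell_{r^-}\le\sum_{v\notin U}z_vr_v .$$

By the definition of $U$, we have $D(0,r^-)\le\varepsilon$. The assumption on $m$ allows Lemma 2 with $\beta=\varepsilon$ and $t=1/2$, which gives $\hat D(0,r^-)\le6\varepsilon$. Hence, with probability at least $9/10$, all feasible $r$ satisfy

$$Q(r)\le Q(r^+)\le Q(r)+\varepsilon,\qquad \hat Q(r^+)\le\hat Q(r)+6\varepsilon .$$

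In particular, $Q(r^\flat)\le Q^*((1-\theta)B)+\varepsilon$.

**Conclusion.** We have $\hat Q(\hat r^+)\le\hat Q(r^\circ)+6\varepsilon$. Adding (7) gives

$$X(\hat r^+)\le\tfrac12(X(\hat r^+)+G)+10\varepsilon,$$

so $X(\hat r^+)\le G+20\varepsilon$. Therefore

$$Q(\hat r)\le Q(\hat r^+)\le Q(r^\flat)+20\varepsilon\le Q^*((1-\theta)B)+21\varepsilon .$$

The two events used hold together with probability at least $4/5$. ∎

#### Proof of Lemma 7

**Construction.** We use parameters $k$, $N$, $p$ and $x$, with $2\eta\le x\le1/8$, and put $\zeta=8x$. There are $k$ blocks of $N$ agents. Independently in each block, one uniformly chosen agent is *hot*. Set $p_v=(1+\zeta)p$ for hot agents and $p_v=p$ for the others.

Before choosing the hot agents, partition all agents into at most $s$ groups. A cascade infects at most one agent in each group, independently across groups. Agent $v$ is the infected one with probability $p_v$. Our parameters will ensure that $2p$ times the size of each group is at most $1/4$.

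Given the output of a procedure, guess an agent of largest rate in each block, breaking ties by a fixed order. Let $W$ count the guesses that are hot. We claim that

$$2\zeta^2pm\le\ln(N/2^{20})\quad\Longrightarrow\quad\Pr(W\le k/256)\ge3/4 .\tag{8}$$

Fix a block and condition on the hot agents in the other blocks. Let $P_0$ be the cascade distribution with no hot agent in this block, and let $P_v$ be the one with $v$ hot. They differ only in the group of $v$, where mass $\zeta p$ moves from "no infection" to $v$. Thus

$$\chi^2(P_v\|P_0)\le\zeta^2p+\tfrac43\zeta^2p^2\le2\zeta^2p .$$

The likelihood ratio $\Lambda_v$ of $m$ cascades satisfies $\mathbb E_0\Lambda_v^2\le(1+2\zeta^2p)^m\le N/2^{20}$. The guess is therefore correct with probability at most

$$\frac1N\,\mathbb E_0\max_v\Lambda_v\le\frac1N\Big(\sum_v\mathbb E_0\Lambda_v^2\Big)^{1/2}\le2^{-10}.$$

Markov's inequality proves (8).

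In both parts below, we show that a feasible vector with $W\le k/256$ is not good. By (8), some fixed choice of hot agents then defeats the procedure with probability at least $3/4$.

**Part (a).** Let every infection last $\tau$ days, and set

$$x=2^{14}\omega,\qquad k=\lceil K/x\rceil,\qquad p=\frac{2\varepsilon}{xK},\qquad N=\left\lfloor\frac{sx^2}{64\varepsilon}\right\rfloor .$$

For small $c_0$, we have $x\le1/8$ and $k\le2K/x$. Put $Y=pK=2\varepsilon/x\le1/16$. Use groups of size at most $\lceil kN/s\rceil$. They meet the size requirement because $pkN/s\le1/16$ and $p\le1/16$.

Since $N\ge2^{21}s\omega^2/\varepsilon$, the hypothesis of (8) holds whenever

$$m\le\frac{K\ln(2s\omega^2/\varepsilon)}{256\,x\varepsilon}.$$

With $\phi(a)=1-(1-a)^\tau$, the miss probability is

$$Q(r)=\prod_{\text{groups}}\Big(1-\sum_{v\in\text{group}}p_v\phi(r_v)\Big).$$

For the benchmark, give every hot agent rate $a=(1-\eta)B/k$. Then $\tau a\le x$, so $\phi(a)\ge\tau a(1-x/2)$. It follows that

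$$Q^*((1-\eta)B)\le e^{-Y(1+8x)(1-\eta)(1-x/2)}\le e^{-Y(1+6x)}.\tag{9}$$

Now let $r$ be any feasible vector. Put $y_v=\min\{\tau r_v,2\}$ and $\psi(y)=y-y^2/8$. Since $\tau\ge2$, Bernoulli's inequality gives $(1-r_v)^\tau\ge(1-y_v/2)^2$. That is, $\phi(r_v)\le y_v-y_v^2/4$.

Within a group, let $S=\sum p_v\psi(y_v)$. Cauchy–Schwarz gives $S^2\le\frac14\sum p_vy_v^2$. Hence

$$e^{-S}\le1-S+S^2/2\le1-\sum p_v(y_v-y_v^2/4)\le1-\sum p_v\phi(r_v).$$

Multiplying over groups, we obtain $Q(r)\ge\exp(-\sum_vp_v\psi(y_v))$.

We bound the exponent block by block. Let $T$ be the sum of $y_v$ over a block, and let $y$ be the value at its hot agent.

- If the guess is wrong, then $y\le T/2$. The block contributes at most $p(1+\zeta/2)T$.
- If the guess is right, the block contributes at most $p(T+\zeta y-y^2/8)\le p(T+2\zeta^2)$.

We have $\sum_vy_v\le K$. If $W\le k/256\le K/(128x)$, the exponent is therefore at most

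$$p\big((1+4x)K+128x^2W\big)\le Y(1+5x).$$

Together with (9), this gives

$$Q(r)-Q^*((1-\eta)B)\ge e^{-2Y}Yx=2\varepsilon e^{-2Y}>\varepsilon .$$

**Part (b).** Use a single group and one-day infections, which are allowed for all $s$ and $\tau$. Set

$$x=2^{25}\theta,\qquad k=B,\qquad N=2^{21},\qquad p=\frac{2\varepsilon}{xB}.$$

Then $x\le1/8$ for small $c_0$, and $2pkN\le1/4$. The hypothesis of (8) holds for $m\le B\ln2/(256x\varepsilon)$.

The detection probability is now $\sum_vp_vr_v$. Rate $1-\eta$ on the hot agents achieves at least $pB(1+6x)$.

For any feasible vector, a block of total rate $T$ contributes at most $p(1+\zeta/2)T$ if its guess is wrong. It contributes at most $p(T+\zeta)$ if its guess is right. When $W\le B/256$, the total is at most $pB(1+5x)$. The shortfall is at least $pBx=2\varepsilon$. ∎
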